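# The Worst-Case Cost of Compromising a Data Base with Median Queries of Overlap One

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A data base holds distinct real values. A user may ask for the median of any k of them, provided that no two queries share more than one record. About k² queries are known to guarantee a compromise, by an argument that applies even when the data base lies. We ask how many are needed when it tells the truth. For large odd k and at least 2k² records, a fixed list of at most 3k^{5/3} queries always suffices. No deterministic user, however adaptive, can guarantee a compromise with k^{5/3}/(ln k)^{12} queries. A user who chooses queries at random and accepts a small fixed probability of failure needs only O(k^{3/4}).

## 1. Introduction

One way to protect a statistical data base is to limit the size, overlap and number of the queries put to it. Dobkin, Jones and Lipton [2] introduced a model of this policy, and Reiss [1] studied its security measures for means and for medians. This paper concerns medians of k distinct values when two queries may overlap in at most one record.

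The known attack [2, 3], recorded in [1, Section 7], asks more queries than there are records involved in them. Two responses must then agree, and the record common to those two queries is exposed. This takes k²+1 queries when k is a prime power and O(k²) in general. The attack uses only the fact that each response is one of the values queried, which is why DeMillo, Dobkin and Lipton [3] could apply it to data bases that lie.

How much does the user gain when the response really is the median? We show that the exponent falls from 2 to exactly 5/3. We know of no earlier subquadratic upper bound or superlinear lower bound for this problem. The upper bound is short. Most of the paper is devoted to the lower bound, which must allow for adaptive queries and for every kind of inference from the responses.

## 2. An Example

Let k = 3 and arrange nine records in a square:

    A = 4    B = 2    C = 8
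    D = 9    E = 7    F = 5
    G = 6    H = 1    I = 3

The rows have medians 4, 7, 3 and the columns have medians 6, 2, 5. The diagonal {A, E, I} has median 4, as did the first row. A user who knows that the values are distinct concludes that A = 4.

Counting records alone cannot force such a coincidence with many fewer than k² queries. By the Cauchy–Schwarz inequality, q queries of overlap one cover at least qk²/(k+q−1) records. By Hall's theorem, any list of at most k²−k+1 queries therefore has distinct representatives, and a lying data base could return these. A true median is more constrained, because it tends to lie near the middle of all the data.

## 3. The Model

A *data base* assigns distinct real values $d_x$ to n records x. A *query* is a set of k records, with k odd, and its *response* is the median of their values. A sequence of queries is *allowed* if any two share at most one record. The user knows that the values are distinct and knows nothing else in advance.

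**Definition:** A sequence of queries *compromises* a data base if some record has the same value in every data base that gives the same responses.

**Definition:** $M'_*(n,k,1)$ is the least q for which some deterministic strategy compromises every data base with an allowed sequence of at most q queries. Each query may depend on the earlier responses. The measure is infinite if there is no such q.

This is the guaranteed-compromise measure of [1], with the understanding that the user sees the data only through the responses. It differs from the best-case measure $M(n,k,1)$, which permits equal values and which Reiss places between 3(k+1)/4 and 3k−5 for large n and k.

Throughout, k is sufficiently large, and "almost always" means with probability tending to 1 as k grows. We write $|\cdot|$ for Euclidean length and $e_i$ for the unit vectors. For matrices, $\langle X,U\rangle=\operatorname{tr}X^TU$, and $\preceq$ is the positive semidefinite order.

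## 4. An Upper Bound

We apply the standard variance computation for lines in a finite plane.

**Theorem 1:** $M'_*(n,k,1)\le 3k^{5/3}$ for large odd k and $n\ge 2k^2$. The queries can be fixed in advance.

**Proof:** Let p be the least prime with $p\ge k$, so that $p=(1+o(1))k$. Identify kp records with $\{1,\dots,k\}\times\mathbb F_p$. The $p^2$ lines $\{(i,ai+b):1\le i\le k\}$ form an allowed sequence.

Let S consist of the $\lfloor(\frac12-k^{-1/3})kp\rfloor$ records of smallest value among these. The k points of a random line are pairwise independent. So the number of them in S has mean at most $k/2-k^{2/3}$ and variance at most k/4. A line whose median is in S has more than k/2 points in S. By Chebyshev's inequality there are at most $p^2k^{-1/3}/4$ such lines.

The same holds for the records of largest value, and at most $2k^{2/3}p+2$ records belong to neither set. The lines therefore have at most
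$$\tfrac12p^2k^{-1/3}+2k^{2/3}p+2=(\tfrac52+o(1))k^{5/3}$$
different medians. Among any $\lfloor3k^{5/3}\rfloor$ lines, two have the same response, and this is the value of their common record. ∎

## 5. A Lower Bound

**Theorem 2:** $M'_*(n,k,1)>k^{5/3}/(\ln k)^{12}$ for large odd k and every n.

In Sections 5 to 7 we put
$$L=\ln k,\qquad g=\lceil L^{11}\rceil,\qquad t=\lfloor k^{5/3}/L^{12}\rfloor,$$
and all implied constants are absolute. The adversary will answer as if the queries asked for sums, while keeping the responses spread out. Only afterwards will it construct data having these responses as medians. Write $z(Q)=\sum_{x\in Q}z_x$.

**Definition:** Numbers $b_1,\dots,b_t$ are *admissible* for an allowed sequence $Q_1,\dots,Q_t$ if

(a) they are distinct, and no closed interval of length 1 contains more than k/g of them;

(b) there are $z_x\in[-1,1]$ with $|b_i-z(Q_i)|\le1$ for all i.

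**Lemma 1:** Against any rule that produces an allowed next query from each sequence of real responses, there is a run of t queries whose responses are admissible.

**Lemma 2:** Admissible numbers are the responses of some data base that the queries do not compromise.

These lemmas imply Theorem 2. Given a strategy, extend it by queries on new dummy records wherever it stops or is undefined. Apply the two lemmas, and then discard the dummy records.

We prove Lemma 1 here and Lemma 2 in Section 7. Both proofs use the following count.

**Lemma 3:** Suppose that any two sets in a family share at most one record, and that $|T|\le k^2/200$. Then fewer than k/10 of the sets have k/4 or more records in T.

**Proof:** Otherwise $q=\lceil k/10\rceil$ of them would cover at least $q(k/4-q)>k^2/200$ records of T. ∎

The next proof freezes coordinates of a random walk, in the manner of Lovett and Meka [4]. It counts small eigenvalues through off-diagonal entries, as in the rank bounds for design matrices [5].

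**Proof of Lemma 1:** We answer at random and show that the responses are almost always admissible. Put $\tau=k^{2/3}$ and $\lambda=k^{-6}$. We maintain a vector $z=z'+z''$, with both parts initially zero, and a growing set of *frozen* records.

*The responses.* When $Q_j$ arrives, let A be the incidence matrix with rows $Q_1,\dots,Q_j$, with the frozen columns set to zero. Put
$$H=AA^T+\lambda I,\qquad u=H^{-1}e_j,\qquad y=A^Tu.$$
Then y vanishes on frozen records, and
$$Ay=e_j-\lambda u,\qquad |y|^2+\lambda|u|^2=u_j.\tag{1}$$
While $u_j\le8/k$ and some $|y_x|>1/(4\tau)$, freeze one such x and recompute. By the Sherman–Morrison formula, freezing x raises $u_j$ by at least $y_x^2$. So this loop freezes at most $128\tau^2/k+1$ records.

Call $Q_j$ *flexible* if $u_j\le8/k$ when the loop ends, and *rigid* otherwise. Choose θ uniformly among the multiples of $k^{-4}$ in $[-\tau,\tau]$ if $Q_j$ is flexible, and in $[-k^{1/3},k^{1/3}]$ if it is rigid. Respond with $b_j=z(Q_j)+\theta$, and update z as follows.

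- If $Q_j$ is flexible, add θy to $z'$. Then freeze every x with $|z'_x|>1/4$.
- If $Q_j$ is rigid, add θ/k to $z''_x$ for each $x\in Q_j$.

At all times $|z'_x|\le1/2$.

*Few records are frozen.* The vector $z'$ is a martingale, so (1) gives $E|z'|^2\le8t\tau^2/k$ at the end. At most $16|z'|^2$ records are frozen outside the loops. The expected number of frozen records is thus $O(t\tau^2/k)=o(k^2)$, and almost always there are at most $k^2/200$.

*Few queries are rigid.* Suppose that at most $k^2/200$ records are frozen. Let $H_*$ be the $t\times t$ matrix H formed with the final frozen set. By Lemma 3, deleting fewer than k/10 rows and the same columns leaves a matrix with diagonal entries at least 3k/4. Its off-diagonal part has entries 0 and 1, and so has at most $4t^2/k^2$ eigenvalues below −k/2. By interlacing, $H_*$ has at most $\nu_0=k+4t^2/k^2$ eigenvalues below k/4. All its eigenvalues are at least λ.

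Let ν queries be rigid. For each rigid $Q_j$, take the vector $v=u/u_j$ from that step and pad it with zeros. Freezing only decreases H, so $v^TH_*v\le1/u_j<k/8$. The matrix V with these ν columns has a triangular $\nu\times\nu$ submatrix with unit diagonal. Hence $\det V^TV\ge1$ by the Cauchy–Binet formula. By interlacing, $\det V^TH_*V$ is then at least the product of the ν smallest eigenvalues of $H_*$. Hadamard's inequality gives
$$(k/8)^\nu\ \ge\ \det V^TH_*V\ \ge\ (k/4)^\nu(4\lambda/k)^{\nu_0}.$$
Therefore $\nu\le7\nu_0\log_2k\le k^{4/3}/g^2$.

For the remaining estimates, stop the process before the number of rigid steps exceeds $k^{4/3}/g^2$. Almost always this changes nothing.

*Condition (b).* Each $z''_x$ is a martingale that moves only at rigid steps, and then by at most $k^{-2/3}$. Since queries overlap in at most one record, the same is true of $z''(Q_i)$ after step i. By Azuma's inequality, each of these has total displacement above 1/2 with probability at most $2e^{-g^2/8}$. There are at most kt+t of them, if records are numbered in order of first appearance. So almost always no displacement exceeds 1/2, and in particular $|z_x|\le1$.

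By (1), a flexible step j adds θ to $z(Q_j)$ and 0 to each earlier $z(Q_i)$, up to an error of $\tau\sqrt{8\lambda/k}$. Over t steps these errors total o(1). A rigid step j adds exactly θ to $z(Q_j)$. This proves (b), which also gives $|b_i|\le k+1$.

*Condition (a).* Two responses coincide with probability at most $t^2k^{-4}=o(1)$. Fix an interval $[a,a+2]$ with a an integer. The conditional probabilities that the successive responses fall in it sum to at most
$$2t/\tau+2k/g^2=o(k/g).$$
By the martingale form of Chernoff's bound, it receives more than k/g responses with probability $e^{-\Omega(k/g)}$. Only O(k) such intervals meet $[-k-1,k+1]$, and (a) follows. ∎

## 6. A Matrix Inequality

Fix an allowed sequence and admissible numbers $b_i$. Moving the value of a record across an interval changes the number of values below $b_i$ in several queries at once. The inequality of this section will show that such moves can correct the errors in all these counts simultaneously.

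The *degree* of a record is the number of queries containing it. Delete from each $Q_i$ one record of largest degree, and call the result $Q'_i$. Then
$$\text{each record lies in at most }\sqrt{2t}\text{ of the sets }Q'_i.\tag{2}$$
Indeed, if x lies in q of them, the q records deleted from these queries are distinct and have degree at least q. Two records share at most one query, so $t\ge q^2-\binom q2\ge q^2/2$.

In the rest of this section, "query" means a set $Q'_i$. Put $D_\ell=2^\ell g$, and let $B=(s,s+D]$, where D is one of the $D_\ell$. The *queries of B* are those with $b_i\in B$. By (a) there are at most Dk/g of them. Let $\beta_{x,B}\in\{0,1\}^t$ indicate the queries of B that contain x. Call x *light for B* if it lies in at most D of them. A query of B has at most k/g records that are not light, since each such record accounts for at least D other queries of B.

For a $t\times t$ matrix U with rows $u_i$, put
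$$S(B)=\sum_{x\text{ light for }B}|U^T\beta_{x,B}|,\qquad N_D(U)=\frac1k\int_{-\infty}^{\infty} S((s,s+D])\,ds.$$

**Lemma 4:** If $gD_\ell\le k$, then every U satisfies
$$\operatorname{tr}U\ \le\ O\!\left(\frac1{\sqrt{gD_\ell}}\right)\Big(L\sum_i|u_i|+\sum_{j=0}^{\ell}N_{D_j}(U)\Big).$$

**Proof:** Let D be one of the $D_j$. Let X be a $t\times t$ matrix of operator norm at most 1 whose rows $X_i$ have length at most ρ. We claim that there is an $X'$ of operator norm at most 1, with rows of length at most $4\sqrt{D/(gk)}$, such that
$$\langle X,U\rangle\le\langle X',U\rangle+\frac{31\rho}{\sqrt{gD}}N_D(U)+\frac1{\sqrt k}\sum_i|u_i|.\tag{3}$$

Given the claim, start from $X=I$ and apply it with $D=D_\ell,D_{\ell-1},\dots,D_0$ in turn. The coefficient of $N_D$ is $31/\sqrt{gD_\ell}$ at the first step and $O(1/(g\sqrt k))$ at later steps. The last matrix has rows of length at most $4/\sqrt k$, so its inner product with U is at most $4k^{-1/2}\sum|u_i|$. Since $\ell=O(L)$, the lemma follows.

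To prove the claim, put $m=D/g\ge1$. By averaging over translations, we can partition the line into intervals B of length D with
$$\sum_BS(B)\le\frac kD\,N_D(U).\tag{4}$$
Fix one B, and write $S=S(B)$ and $\beta_x=\beta_{x,B}$. Let T consist of the $\lfloor k^2/200\rfloor$ light records with largest $|U^T\beta_x|$, or of all light records if there are fewer. Every other light record has $|U^T\beta_x|\le200S/k^2$, so
$$\sum_{x\text{ light},\ x\notin T}|U^T\beta_x|^2\le200S^2/k^2.\tag{5}$$
Call a query of B *exceptional* if it has k/4 or more records in T, and *ordinary* otherwise. By Lemma 3, fewer than k/10 are exceptional.

*Ordinary queries.* Let $M=\sum\beta_x\beta_x^T$, summed over the light records that lie neither in T nor in an exceptional query. We regard M as a matrix indexed by the ordinary queries. It has order at most mk, its off-diagonal entries are 0 or 1, and
$$M_{ii}\ge k-1-k/g-k/4-k/10\ge k/2.$$
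Let P be the orthogonal projection onto the eigenspaces of M with eigenvalues below k/4. Separating the diagonal entry of $Me_i$ from the rest gives
$$\tfrac k2|Pe_i|-\sqrt{mk}\ \le\ |PMe_i|\ \le\ \tfrac k4|Pe_i|.$$
Thus $|Pe_i|\le4\sqrt{m/k}$.

Let $X_o$ and $U_o$ consist of the ordinary rows of X and U, and take $PX_o$ as the corresponding rows of $X'$. These rows have the required length. By (5), in the Frobenius norm,
$$\|(I-P)U_o\|_F^2\le\frac4k\operatorname{tr}U_o^TMU_o\le\frac{800S^2}{k^3}.$$
Since $\|X_o\|_F\le\rho\sqrt{mk}$, we obtain
$$\langle X_o,U_o\rangle\le\langle PX_o,U_o\rangle+29\rho\sqrt m\,S/k.\tag{6}$$

*Exceptional queries.* Set these rows of $X'$ to zero. In each exceptional $Q'_i$, choose a set $R_i$ of $\lceil k/2\rceil$ light records lying in no other exceptional query. Then
$$\lceil k/2\rceil\,u_i=\sum_{x\in R_i}U^T\beta_x\ -\sum_{j\text{ ordinary},\ Q'_j\cap R_i\ne\emptyset}u_j.$$
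Take the inner product with $X_i$ and sum over the exceptional i. The $R_i$ are disjoint, so the first terms contribute at most ρS. Each $u_j$ is paired with a sum of fewer than k/10 distinct rows of X. That sum has length at most $\sqrt{k/10}$, because X has operator norm at most 1. Hence
$$\sum_{i\text{ exceptional}}X_i\cdot u_i\le\frac{2\rho S}k+\frac1{\sqrt k}\sum_{j:\,b_j\in B}|u_j|.\tag{7}$$

Summing (6) and (7) over B and using (4) gives (3). Finally, $X'$ is an orthogonal projection times X, so its operator norm is at most 1. ∎

## 7. Constructing the Data Base

We use two known results.

**Rounding.** Let $\|\cdot\|$ be a norm on $\mathbb R^t$ and ξ a standard Gaussian vector. Given finitely many vectors with $|v_i|\le\rho$ and numbers $f_i\in[-\frac12,\frac12]$, there are $\eta_i=\pm\frac12$ with
$$\Big\|\sum(\eta_i-f_i)v_i\Big\|\le10\rho\,E\|\xi\|.\tag{8}$$
This comes from Banaszczyk's theorem [6]: vectors of length at most 1/5 have a signed sum in any closed convex set of Gaussian measure at least 1/2. Apply it to the ball of radius $2E\|\xi\|$, and round the binary digits of the numbers $f_i+\frac12$ one position at a time, as in [7].

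**Contraction.** Let $X_i$ be independent bounded random vectors, $\varepsilon_i$ independent random signs, and K a bounded set. By [8, Lemma 6.3 and Theorem 4.12],
$$E\sup_{u\in K}\Big|\sum\big(|X_i\cdot u|-E|X_i\cdot u|\big)\Big|\le4E\sup_{u\in K}\Big|\sum\varepsilon_iX_i\cdot u\Big|.\tag{9}$$
We use (9) to sample a sum of segments, following Talagrand [9].

**Proof of Lemma 2:** We give each record two random candidate values. We then choose between them so that every $b_i$ is nearly a median, and finish with small individual adjustments. Records in no query can be ignored.

*Step 1: Candidates.* Let J be least with $D_{J-1}\ge\sqrt{2t}$. Then $J=O(L)$ and $gD_J\le k$. All records are treated independently.

Choose $V_x$ uniformly from $[kz_x-4k,\ kz_x+4k]$. This range contains $[-3k,3k]$, so by (b),
$$\sum_{x\in Q_i}\Pr(V_x<b_i)=\frac k2+\frac{b_i-z(Q_i)}8=\frac k2+O(1).\tag{10}$$
Independently, give x one of the types $0,1,\dots,J$ or *spare*, each with probability $\sigma=1/(J+2)$. The second candidate $V'_x$ depends on the type.

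- For type $\ell<J$, propose $V_x\pm D_\ell$ with a random sign. Accept the proposal if it lies in the range of $V_x$ and x is light for the interval between the two values. Otherwise put $V'_x=V_x$.
- For type J, let $V'_x$ be an independent copy of $V_x$.
- For a spare record, put $V'_x=V_x$.

Each rule is symmetric, so $V'_x$ has the same distribution as $V_x$.

Let $c_x(a)\in\{0,1\}^t$ indicate the i with $x\in Q'_i$ and $a<b_i$. Put
$$\beta_x=c_x(V_x)-c_x(V'_x),\qquad \mu_x=\tfrac12\big(c_x(V_x)+c_x(V'_x)\big),\qquad w=\sum_x(\mu_x-E\mu_x).$$
Up to sign, $\beta_x$ is a 0–1 vector. If x has type ℓ then $|\beta_x|^2\le D_\ell$, by lightness or by (2).

Choosing a candidate for x amounts to choosing $\eta_x=\pm\frac12$. The number of chosen values below $b_i$ in $Q'_i$ then differs from $\sum_{x\in Q'_i}\Pr(V_x<b_i)$ by the i-th coordinate of
$$w+\sum_x\eta_x\beta_x.\tag{11}$$
We shall make all these coordinates small.

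*Step 2: Norms that measure the cost of a correction.* For a nonzero 0–1 vector v, let $p_\ell(v)$ be the expected number of records of type ℓ with $\beta_x=\pm v$. Let $P_\ell(v)=\sum_{j\le\ell}p_j(v)$, increased by 1 if v is a unit vector. Only $k^{O(1)}$ vectors have $P_\ell(v)>0$, since each is a unit vector or is determined by a record and an interval of responses. All of them satisfy $|v|^2\le D_\ell$. Define the convex bodies
$$Y_\ell=\sum_vP_\ell(v)[-v,v],\qquad \hat Y_\ell=[-1,1]^t+\sum_{x\text{ of type}\le\ell}[-\beta_x,\beta_x].$$
Let $h_\ell$ and $\hat h_\ell$ be their support functions, and let $\|\cdot\|_\ell$ be the norm with unit ball $Y_\ell$.

For $j<J$, every interval of length $D_j$ that contains a response lies within $[-3k,3k]$. Therefore $\sum_vp_j(v)|U^Tv|=\sigma N_{D_j}(U)/8$. Lemma 4 now gives, for every U,
$$\operatorname{tr}U\le\alpha_\ell\sum_vP_\ell(v)|U^Tv|,\qquad\text{where }\alpha_\ell=O\big(L/\sqrt{gD_\ell}\big).$$
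For $\ell=J$ this follows from the case $J-1$.

The right side is the support function of the compact convex set of matrices $\sum_vP_\ell(v)vF_v^T$ with all $|F_v|\le\alpha_\ell$. By separation, this set contains the identity:
$$I=\sum_vP_\ell(v)\,vF_v^T,\qquad|F_v|\le\alpha_\ell.\tag{12}$$
In particular $\|\xi\|_\ell\le\max_v|F_v\cdot\xi|$, and so
$$E\|\xi\|_\ell=O\big(L^{3/2}/\sqrt{gD_\ell}\big).\tag{13}$$

*Step 3: Sampling errors are small.* Put $G=\sum_vP_\ell(v)vv^T$. Suppose that ζ is a sum of independent mean-zero vectors of length at most $\sqrt{D_\ell}$, and that $\operatorname{Cov}\zeta\preceq G$. We claim that
$$E\|\zeta\|_\ell=O(L^{-5/4}).\tag{14}$$
Put $\gamma=D_\ell\sqrt g$ and $a_v=(G+\gamma I)^{-1}(v+\gamma F_v)$. By (12),
$$\zeta=\sum_vP_\ell(v)(a_v\cdot\zeta)\,v,$$
so $\|\zeta\|_\ell\le\max_v|a_v\cdot\zeta|$. Now $|v+\gamma F_v|=O(L\sqrt{D_\ell})$. Hence $a_v\cdot\zeta$ has variance at most $|v+\gamma F_v|^2/\gamma=O(L^2/\sqrt g)$, and each of its summands is $O(L/\sqrt g)$. Bernstein's inequality bounds the expected maximum over the $k^{O(1)}$ vectors v by $O(L^{3/2}g^{-1/4}+L^2g^{-1/2})$. This proves (14).

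We apply (14) twice. First,
$$\operatorname{Cov}w\preceq\sum_x\operatorname{Cov}c_x(V_x)=\frac1{2\sigma}\sum_vp_J(v)vv^T.$$
By (2) we may take $\zeta=\sqrt\sigma\,w$ and $\ell=J$. This gives $E\|w\|_J=O(L^{-3/4})$.

Second, put
$$\delta_\ell=\sup_{h_\ell(u)\le1}\Big|\sum_{x\text{ of type }\ell}|\beta_x\cdot u|-\sum_vp_\ell(v)|v\cdot u|\Big|.$$
Let $X_x$ equal $\beta_x$ if x has type ℓ, and 0 otherwise. By (9) and (14),
$$E\delta_\ell\le4E\Big\|\sum_x\varepsilon_xX_x\Big\|_\ell=O(L^{-5/4}).$$
So almost always $\sum_\ell\delta_\ell\le1/2$. In that case $h_\ell-\hat h_\ell\le\sum_{j\le\ell}\delta_jh_j\le h_\ell/2$. We conclude that almost always
$$Y_\ell\subseteq2\hat Y_\ell\ \text{ for all }\ell,\qquad\text{and}\qquad w\in\tfrac14\hat Y_J.\tag{15}$$

*Step 4: Choosing the candidates.* Assume (15). We choose the $\eta_x$ by type, from J down to 0. Before type ℓ is treated we maintain
$$w+\sum_{x\text{ of type}>\ell}\eta_x\beta_x\in\kappa_\ell\hat Y_\ell,\qquad\kappa_\ell\le\tfrac12,$$
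starting with $\kappa_J=1/4$. Write this vector as $y-\sum_{x\text{ of type }\ell}f_x\beta_x$, where $|f_x|\le1/2$ and $y\in\kappa_\ell\hat Y_{\ell-1}$. Here $\hat Y_{-1}$ is the cube $[-1,1]^t$.

For $\ell\ge1$, (8) and (13) provide $\eta_x=\pm\frac12$ with
$$\Big\|\sum_{x\text{ of type }\ell}(\eta_x-f_x)\beta_x\Big\|_{\ell-1}=O(L^{3/2}g^{-1/2})=O(L^{-4}).$$
By (15) we may take $\kappa_{\ell-1}=\kappa_\ell+O(L^{-4})$. There are O(L) types, so the $\kappa_\ell$ stay below 1/2.

For $\ell=0$, apply (8) with the maximum norm. Every coordinate of (11) is then $O(\sqrt{gL})=O(L^6)$. Together with (10), this shows that
$$\text{each }Q_i\text{ has }k/2+O(L^6)\text{ chosen values below }b_i.\tag{16}$$
With probability 1 over the candidates, the chosen values are distinct and differ from all the $b_i$.

*Step 5: Exact medians.* Call $x\in Q_i$ a *reserve* of $Q_i$ if

- x lies in no other $Q_j$ with $|b_j-b_i|\le g/5$, and
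- x is spare and $|V_x-b_i|<g/10$.

By (a), at most k/2 other queries have $|b_j-b_i|\le g/5$. Each meets $Q_i$ at most once, so at least k/2 records satisfy the first condition. Each of these independently becomes a reserve on a given side of $b_i$ with probability $\sigma g/(80k)$. By Chernoff's bound, almost always every $Q_i$ has $\Omega(L^{10})$ reserves on each side of $b_i$. Fix an outcome for which this and the conclusions of Step 4 hold.

No record is a reserve of two queries. A reserve of $Q_i$ can move anywhere in $(b_i-g/10,\ b_i+g/10)$ without reaching the response of any other query that contains it. By (16), we can therefore move the reserves of each $Q_i$ so that exactly (k−1)/2 of its values lie below $b_i$ and one reserve equals $b_i$. We keep all values distinct while doing so. The resulting data base has responses $b_1,\dots,b_t$.

It remains to see that no record is determined. If the value of a record is not a response, a small change in it alters no response. If its value is $b_i$, then it is a reserve of $Q_i$, and exchanging its value with that of another reserve of $Q_i$ alters no response. ∎

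This completes the proof of Theorem 2.

## 8. Random Queries

Theorem 2 concerns a user who must be certain of success. A user who accepts a small chance of failure can do much better.

**Theorem 3:** Let k be odd and $n\ge2k^2$.

a) For each $\epsilon>0$ and all large k, there is a random allowed sequence of $O_\epsilon(k^{3/4})$ queries that compromises any given data base with probability at least $1-\epsilon$.

b) For any random allowed sequence of $q\le k/4$ queries chosen before any response is seen, some data base is compromised with probability only $O(q^2/k^{3/2})$.

**Proof:** a) Let $q=\lceil Ck^{3/4}\rceil$. Take a $q\times q$ array of places, and extend each row and each column to a query by adding k−q places of its own. Fill the places with distinct records chosen at random. Whether two responses agree depends only on the order of the values, so we may treat the values as independent and uniform in [0,1].

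Call a row *good* if its median lies inside the array and has value within $k^{-1/2}$ of 1/2. The place and the value of the median are independent, and the value has variance $1/(4k+8)$. So the rows are independently good with probability at least 3q/(4k), and almost always at least $q^2/(2k)$ are good.

The medians of the good rows fall in independent uniform columns. Among the first $\lceil q^2/(2k)\rceil$ of them, the expected number of pairs sharing a column is $O_C(k^{1/4})$. Hence almost always at least $q^2/(3k)$ columns contain the median of a good row. Also, by Hoeffding's inequality, almost always every column has within $\sqrt k$ of q/2 array entries below each of the two numbers $\frac12\pm k^{-1/2}$.

Fix the values in the rows so that these events hold. Consider a column containing the median a of a good row. Its response is a exactly when a prescribed number of its own k−q values lie below a. That number is within $O(\sqrt k)$ of its binomial mean. By Stirling's formula the event has probability at least $c/\sqrt k$, for an absolute constant $c>0$.

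These events are independent for different columns. The probability that no two responses agree is therefore at most $e^{-cC^2/3}+o(1)$. Now choose C large.

b) Take independent uniform values. Given $d_x=a$, a query containing x has median a with some probability $f(a)$, where $f(a)=O(k^{-1/2})$ and $\int_0^1f=1/k$. Two queries meeting in x therefore agree with probability $\int_0^1f^2=O(k^{-3/2})$.

If all the responses are distinct, nothing is determined. Indeed, each query has at least 3k/4 records of its own. The shared records can thus take any distinct values other than the responses, and any unshared record of a query can be made its median. Averaging over the data completes the proof. ∎

## 9. Summary

For distinct values, overlap one and at least 2k² records, we have shown that for large odd k
$$\frac{k^{5/3}}{(\ln k)^{12}}<M'_*(n,k,1)\le3k^{5/3}.$$
The upper bound uses a fixed list of queries, so adaptivity saves a deterministic user at most a power of ln k. Randomness saves far more: among users who fix their queries in advance, order $k^{3/4}$ is necessary and sufficient for a constant probability of success.

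We have not decided whether the logarithmic factor in Theorem 2 can be removed, or whether Theorem 3b holds for adaptive users. The exponents for overlaps that grow with k also remain to be found.
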